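# Sample Splitting and Consistency for the Generalized Maximum Mean Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized maximum mean discrepancy (MMD) compares two probability measures by the largest distance between their embeddings over a family of kernels. The main theorem of Sriperumbudur, Fukumizu, Gretton, Lanckriet and Schölkopf (2009) bounds the error of its empirical estimate by the Rademacher chaos complexity of the family. Their proof, like the standard proofs of other data-dependent Rademacher bounds, rests on symmetrization and McDiarmid's inequality. We give a short, self-contained proof that needs neither. The Rademacher signs split the sample in two: one part selects a function, and the other evaluates it. What remains is a sum of independent bounded real random variables. The theorem follows under its original hypotheses, with a smaller confidence term. An elementary bound on the chaos complexity of the Gaussian, Laplacian and Matérn families is also included.

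## 1 Introduction

A positive definite kernel represents probability measures as vectors in a reproducing kernel Hilbert space (RKHS), where they can be compared by a norm. Let $\mathcal K$ be a nonempty family of measurable positive definite kernels on a space $M$, with

$$\nu:=\sup_{k\in\mathcal K,\,x\in M}k(x,x)<\infty .$$

Let $\mathcal H_k$ be the RKHS of $k$, and let $\mathcal F$ be the union of the unit balls of these spaces. Every $f\in\mathcal F$ is measurable, and $|f|\le\sqrt\nu$ by the reproducing property. For a finite signed measure $\mu$, write $\mu f:=\int f\,d\mu$. The embedding $\mu k:=\int k(\cdot,x)\,d\mu(x)$ satisfies $\langle f,\mu k\rangle_{\mathcal H_k}=\mu f$, so that

$$\|\mu\|:=\sup_{f\in\mathcal F}\mu f=\sup_{k\in\mathcal K}\|\mu k\|_{\mathcal H_k}\tag{1}$$

defines a seminorm. The *generalized MMD* of Sriperumbudur et al. [13] is $\gamma(\mathbb P,\mathbb Q):=\|\mathbb P-\mathbb Q\|$. Their main result [13, Theorem 7] bounds the error made when $\mathbb P$ and $\mathbb Q$ are replaced by empirical measures. That theorem is our subject.

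**The standard proof:** The argument in [13] follows the theory of Rademacher complexities [2, 3, 5]. For each sample, McDiarmid's inequality [8] compares the error with its mean. Symmetrization compares that mean with an expected Rademacher average, and McDiarmid's inequality compares the latter with its observed value. A union bound joins the four resulting events. The shortest variant known to us applies McDiarmid's inequality only once, to the difference between the error and its data-dependent estimate (compare [2]). It still needs both tools, and hence the martingale behind one and the independent copy of the sample behind the other.

Recent expositions follow the same route [1, Chapter 9], and later work on $\gamma$ also combines McDiarmid's inequality with chaos bounds [12]. Other uniform bounds for kernel statistics impose additional regularity conditions [6, 10]. Other approaches to concentration in this setting use Talagrand's convex distance inequality [11], or self-bounding functions and exchangeable pairs [7].

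**A proof by sample splitting:** In Section 2 we compare the error with the observed Rademacher average directly, without showing that either is close to its mean. In the Rademacher sum, we replace each observation that carries a negative sign by its distribution. A function that nearly attains the norm of the modified sum is independent of the replaced observations, so they form a hold-out sample for it. No martingale, second sample or union bound is needed. The only concentration estimate is Hoeffding's lemma for one real random variable. The proof of McDiarmid's inequality already uses this lemma, and we include its short proof.

We are not aware of an earlier appearance of this argument, but its ingredients have precedents. Averaging over a random subset of indices is the usual device for decoupling quadratic forms [15, Section 6.1]. Tolstikhin et al. [14] average over subsamples to prove a symmetrization inequality in expectation, and then apply a separate concentration inequality. Hold-out and half-sample error estimates are studied in [2]. The use of Jensen's inequality to control an average of dependent sums goes back to Hoeffding [4, Section 5].

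**Consistency of the generalized MMD:** In Section 3 we deduce the theorem of [13] by expanding a square, a step that we take over from that paper. We then bound the complexity of the usual kernel families directly. All proofs are in the appendix. Sections A.1 and A.2 contain the whole proof of the main theorem.

## 2 Sample Splitting and Rademacher Averages

Let $Z_1,\dots,Z_N$ be independent $M$-valued random variables with distributions $\mathbb P^{(1)},\dots,\mathbb P^{(N)}$, and let $a_1,\dots,a_N$ be real weights. The weights will let us treat two samples at once. Write $\delta_x$ for the point mass at $x$ and $\mathbb E_\rho$ for the uniform average over $\rho\in\{-1,1\}^N$. The symbols $\mathbb E$ and $\Pr$ refer to the sample. Set

$$\Delta:=\sum_{i=1}^N a_i\big(\delta_{Z_i}-\mathbb P^{(i)}\big),\qquad S_\rho:=\sum_{i=1}^N\rho_ia_i\delta_{Z_i},\qquad \tau:=\Big(\sum_{i=1}^N a_i^2\Big)^{1/2}.$$

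As is implicit in [13], suprema over $\mathcal K$ are taken to be measurable functions of the sample. Section A.4 shows that the main theorem needs this only for the suprema that define its complexity terms.

**Theorem 1 ($\Delta$ and the Rademacher average).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\Delta\|\le 2\,\mathbb E_\rho\|S_\rho\|+\tau\sqrt{8\nu\log\frac1\delta}.\tag{2}$$

The proof rests on the signed measure

$$V_\rho:=\sum_{\rho_i=1}a_i\delta_{Z_i}-\sum_{\rho_i=-1}a_i\mathbb P^{(i)}.\tag{3}$$

Its average over $\rho$ is exactly $\Delta/2$. Moreover, $V_\rho$ involves only the observations with positive sign, while $V_\rho-S_\rho$ is centered and involves only those with negative sign. The first fact takes the place of symmetrization, and the second takes the place of McDiarmid's inequality. Kernels play no role at this stage, and the same proof works for any class of measurable functions bounded in absolute value by $\sqrt\nu$.

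## 3 Consistency of the Generalized MMD for Classes of Kernels

Let $\{X_i\}_{i=1}^m$ and $\{Y_j\}_{j=1}^n$ be independent i.i.d. samples from $\mathbb P$ and $\mathbb Q$, with empirical measures $\mathbb P_m$ and $\mathbb Q_n$. Following [13, 16], we measure the size of $\mathcal K$ on a sample as follows.

**Definition 2 (Rademacher chaos complexity).** *For $x_1,\dots,x_m\in M$,*

$$U_m(\mathcal K;\{x_i\}):=\mathbb E_\rho\sup_{k\in\mathcal K}\Big|\frac1m\sum_{i<j}\rho_i\rho_jk(x_i,x_j)\Big|.\tag{4}$$

The sum in (4) comes from the off-diagonal terms of a squared RKHS norm. Theorem 1 therefore gives the main result.

**Theorem 3 (Error bound for $\gamma(\mathbb P_m,\mathbb Q_n)$).** *Let $\mathcal K$ be a family of measurable positive definite kernels with $\nu<\infty$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$|\gamma(\mathbb P_m,\mathbb Q_n)-\gamma(\mathbb P,\mathbb Q)|\le\sqrt{\frac{16U_m(\mathcal K;\{X_i\})}{m}+\frac{16U_n(\mathcal K;\{Y_j\})}{n}}+\Big(\sqrt{8\nu}+\sqrt{8\nu\log\tfrac1\delta}\Big)\sqrt{\frac{m+n}{mn}}.\tag{5}$$

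Theorem 7 of [13] is the same statement with $36\nu\log\frac4\delta$ in place of $8\nu\log\frac1\delta$. It therefore follows from (5) for all $m$, $n$ and $\delta$. The smaller constant is incidental, since symmetrization and a careful single use of McDiarmid's inequality can also reach it. Our contribution is the proof.

To obtain a rate from (5), one needs a bound on $U_m$. For general VC-subgraph classes, [13] obtains one as a separate result, from entropy bounds for U-processes (see also [16]). We do not reprove that result. For the most common families, the following elementary estimate suffices.

**Proposition 4 ($U_m$ for monotone families).** *Suppose there is a function $\psi:M\times M\to\mathbb R$ such that every $k\in\mathcal K$ is a nonnegative, nonincreasing function of $\psi$. Then $U_m(\mathcal K;\{x_i\})\le9\nu$ for all $m$ and all $x_1,\dots,x_m\in M$.*

On $\mathbb R^d$, the choice $\psi(x,y)=\|x-y\|_1$ covers the Laplacian kernels of all bandwidths. The choice $\psi(x,y)=\|x-y\|_2$ covers, simultaneously, all Gaussian, Matérn and inverse multiquadric kernels with $k(x,x)\le\nu$. For these families the right side of (5) is at most

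$$\Big(15+\sqrt{8\log\tfrac1\delta}\Big)\sqrt{\frac{\nu(m+n)}{mn}}.$$

The estimator is thus $\sqrt{mn/(m+n)}$-consistent, with explicit constants that do not depend on $d$.

## 4 Conclusions

We have proved the finite sample bound for the generalized MMD from convexity and Hoeffding's lemma for real random variables. Reading the Rademacher signs as a split of the data reduces the supremum over a kernel family to one function evaluated on held-out observations. This single step does the work of both symmetrization and bounded differences.

## A Proofs

### A.1 Proof of Theorem 1

We use the following form of Hoeffding's lemma, with its standard proof.

**Lemma 5 ([4]).** *If $\xi$ is a real random variable with $|\xi|\le b$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2b^2/2}$ for all $\lambda\in\mathbb R$.*

*Proof.* The function $h(\lambda):=\log\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}$ satisfies $h(0)=h'(0)=0$. Its second derivative is the variance of $\xi$ under the probability measure with density $e^{\lambda\xi}/\mathbb Ee^{\lambda\xi}$, which is at most $b^2$. Hence $h(\lambda)\le\lambda^2b^2/2$. $\square$

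*Proof of Theorem 1:* We may assume $\nu\tau^2>0$, since otherwise $\|\Delta\|=0$. Let $V_\rho$ be as in (3), and put $G_\rho:=\|V_\rho\|-\|S_\rho\|$. Each sign is positive half of the time, so $\Delta=2\,\mathbb E_\rho V_\rho$. By the triangle inequality,

$$\|\Delta\|\le2\,\mathbb E_\rho\|V_\rho\|=2\,\mathbb E_\rho\|S_\rho\|+2\,\mathbb E_\rho G_\rho.\tag{6}$$

Fix $\rho$ and the values of the $Z_i$ with $\rho_i=1$. This fixes $V_\rho$. Given $\epsilon>0$, choose $f\in\mathcal F$ with $\|V_\rho\|\le V_\rho f+\epsilon$. Whatever the values of the remaining $Z_i$, we have $\|S_\rho\|\ge S_\rho f$, and therefore

$$G_\rho\le\epsilon+(V_\rho-S_\rho)f=\epsilon+\sum_{\rho_i=-1}a_i\big(f(Z_i)-\mathbb P^{(i)}f\big).$$

Let $\mathbb E_-$ denote integration over these remaining variables. Since $f$ is fixed, the summands are independent, and $|a_if|\le|a_i|\sqrt\nu$. Applying Lemma 5 to each summand and letting $\epsilon\to0$ gives

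$$\mathbb E_-e^{\lambda G_\rho}\le e^{\lambda^2\nu\tau^2/2}\qquad\text{for all }\lambda>0.\tag{7}$$

Integrating over the fixed variables gives the same bound for $\mathbb Ee^{\lambda G_\rho}$. For $t>0$, the inequalities of Markov and Jensen with $\lambda=t/(\nu\tau^2)$ now yield

$$\Pr\big(\mathbb E_\rho G_\rho>t\big)\le e^{-\lambda t}\,\mathbb E_\rho\mathbb E\,e^{\lambda G_\rho}\le e^{-t^2/(2\nu\tau^2)}.\tag{8}$$

Take $t=\tau\sqrt{2\nu\log(1/\delta)}$ and substitute in (6). $\square$

### A.2 Proof of Theorem 3

Apply Theorem 1 to the pooled sample, with weight $1/m$ on each $X_i$ and $-1/n$ on each $Y_j$. Then $\tau^2=(m+n)/(mn)$ and $\Delta=(\mathbb P_m-\mathbb Q_n)-(\mathbb P-\mathbb Q)$, so

$$|\gamma(\mathbb P_m,\mathbb Q_n)-\gamma(\mathbb P,\mathbb Q)|\le\|\Delta\|.$$

Write $S_\rho=S_\rho^X+S_\rho^Y$ for the contributions of the two samples, and abbreviate the two complexities in (5) to $U_m$ and $U_n$. By (1),

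$$\|S^X_\rho\|^2=\sup_{k\in\mathcal K}\frac1{m^2}\sum_{i,j=1}^m\rho_i\rho_jk(X_i,X_j)\le\frac\nu m+\frac2m\sup_{k\in\mathcal K}\Big|\frac1m\sum_{i<j}\rho_i\rho_jk(X_i,X_j)\Big|,\tag{9}$$

and likewise for $S^Y_\rho$. By the Cauchy–Schwarz inequality,

$$\big(2\,\mathbb E_\rho\|S_\rho\|\big)^2\le8\,\mathbb E_\rho\big(\|S^X_\rho\|^2+\|S^Y_\rho\|^2\big)\le\frac{16U_m}m+\frac{16U_n}n+8\nu\tau^2.\tag{10}$$

Substituting in (2) and using $\sqrt{u+v}\le\sqrt u+\sqrt v$ gives (5). $\square$

### A.3 Proof of Proposition 4

We use the classical dyadic method for maxima of partial sums (see, for example, [9]). The case $m=1$ is trivial. Otherwise, list the $L=m(m-1)/2$ pairs $i<j$ in nondecreasing order of $\psi(x_i,x_j)$. Let $\eta_l:=\rho_i\rho_j$ for the $l$th pair, and let $T_r:=\eta_1+\dots+\eta_r$. Along this list, the values of any $k\in\mathcal K$ satisfy $\nu\ge c_1\ge\dots\ge c_L\ge c_{L+1}:=0$. Hence

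$$\Big|\sum_{l=1}^Lc_l\eta_l\Big|=\Big|\sum_{r=1}^L(c_r-c_{r+1})T_r\Big|\le\nu\max_r|T_r|.\tag{11}$$

Consider any $b$ of the pairs, viewed as edges of a graph. The fourth moment of the sum of their $\eta_l$ counts the ordered quadruples of edges that cover every vertex an even number of times. Such a quadruple either splits into two pairs of equal edges or forms a 4-cycle. There are at most $3b^2$ of the first kind. There are at most $3\cdot b^2\cdot4$ of the second kind: choose the position of the edge opposite the first, then these two edges, and then the remaining two in order. The fourth moment is therefore at most $15b^2$.

For each integer $q\ge0$ with $2^q\le L$, cut the list from its start into $\lfloor L/2^q\rfloor$ consecutive blocks of length $2^q$, discarding any remainder. Let $D_q$ be the largest absolute value of a block sum. Bounding $D_q^4$ by the sum of the fourth powers of the block sums gives

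$$\mathbb E_\rho D_q\le\big(L2^{-q}\cdot15\cdot4^q\big)^{1/4}=(15L\,2^q)^{1/4}.$$

By the binary expansion of $r$, the set $\{1,\dots,r\}$ is a disjoint union of such blocks, with at most one of each length. Since $L\le m^2/2$,

$$\mathbb E_\rho\max_r|T_r|\le\sum_{q\ge0:\,2^q\le L}(15L\,2^q)^{1/4}\le\frac{15^{1/4}\sqrt L}{1-2^{-1/4}}\le9m.$$

Together with (4) and (11), this gives $U_m\le9\nu$. $\square$

### A.4 Measurability in Theorem 3

Section A.1 does not require a measurable choice of $f$, because (7) is proved for each value of the fixed variables and does not mention $f$. The quantities $\|V_\rho\|$ and $\|S_\rho\|$ are measurable whenever every $k\in\mathcal K$ is a pointwise limit of a sequence from one countable subfamily. This follows by bounded convergence in $\|\mu k\|_{\mathcal H_k}^2=\iint k\,d\mu\,d\mu$.

In general, it is enough that the suprema in (4) be measurable. Define $B_\rho\ge0$ by letting $B_\rho^2$ be twice the sum of the right side of (9) and its counterpart for $Y$. Then $B_\rho$ is bounded and measurable, $B_\rho\ge\|S_\rho\|$, and $(2\,\mathbb E_\rho B_\rho)^2$ is at most the right side of (10). With $\lambda$ as in (8), the proof of (7) applies with $B_\rho$ in place of $\|S_\rho\|$. It shows that, everywhere,

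$$\|V_\rho\|\le W_\rho:=\frac{\lambda\nu\tau^2}2-\frac1\lambda\log\mathbb E_-e^{-\lambda B_\rho}.$$

By Fubini's theorem, $W_\rho$ is measurable and $\mathbb Ee^{\lambda(W_\rho-B_\rho)}=e^{\lambda^2\nu\tau^2/2}$. Thus (6) and (8) hold with $W_\rho$ and $B_\rho$ in place of $\|V_\rho\|$ and $\|S_\rho\|$. It follows that (5) holds on a measurable event of probability at least $1-\delta$.
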